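\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ts}{\theta^\star}
\newcommand{\vt}{\vartheta}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}

\begin{document}
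\title{Certified Identification from Noisy States with Unknown
Covariances: Near-Optimal Sample Complexity for Well-Conditioned Plants
under Linear Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When states are measured with noise of unknown covariance, existing
finite-sample model certificates need a trajectory longer than the state
dimension $n$, however much is known about the plant. This paper removes
that requirement. Let the system matrices lie in any known affine space,
such as the affine hull of a matrix zonotope. We attach to this prior an
effective degree $s$, which for a sparsity pattern is the largest number
of unknowns in a row or column. From one trajectory of length $T$,
polylogarithmically many semidefinite programs and a resampling recursion
produce a spectral-norm ball. It contains the true model with prescribed
probability for every plant in the prior and all independent symmetric
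noises, with no bound on their covariances. Suppose further that the plant
is stable and well conditioned, the input is white, and the noises are
Gaussian with bounded covariances and nondegenerate process noise. Then the
radius is of order $\sqrt{s/T}$ once $T$ exceeds $1+s$, up to conditioning
constants and logarithmic factors, so $n$ enters only through logarithms.
No estimator improves on $\sqrt{s/T}$ locally, even with exact states and
known noise. Under the same noise and input conditions, for every compact
convex prior of such plants, measurement noise and unknown covariances
change the minimax Frobenius risk by at most a constant factor. With short
restarted experiments, the certificate also yields stabilizing gains for
unstable plants.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{obust} data-driven control starts from a set of models
that contains the plant with high probability, typically a ball in the
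spectral norm~\cite{Dean}. For large plants, two difficulties arise
together. The record may be much shorter than the number of states, and the
states are seen through sensors whose noise statistics are unknown. The
first must be offset by prior knowledge, such as an interconnection graph
or shared physical parameters. The second biases least squares and calls
for instrumental variables (IVs).

Each difficulty is understood on its own. With exact states and no prior,
the spectral error has order $\sqrt{(n+m)/T}$ for $n$ states, $m$ inputs
and $T$ samples~\cite{Simchowitz}. Sparsity~\cite{Fattahi}, convex
constraints~\cite{Tyagi} and symmetry~\cite{Vu} give Frobenius or entrywise
guarantees from shorter records, but these works do not treat measurement
noise of unknown covariance. With such noise, Zhang et al.~\cite{Zhang}
recover the rate $\sqrt{(n+m)/T}$ from a delayed instrument. Their
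estimator inverts a sample matrix of size $n+m$. Distribution-free IV
confidence regions under symmetric noise are constructed
in~\cite{Szentpeteri}.

The closest work is that of Modares~\cite{PartI}, who combines delayed
instruments with a matrix-zonotope prior and uses the resulting sets for
synthesis in~\cite{PartII}. He identifies a circularity: the model error is
bounded through the noise covariance, which is in turn inferred from the
model. His recursion refines both bounds. It requires
$T\ge\max\{2n,n+m\}$ for every prior, and order $n$ samples are needed by
any method that first estimates an unstructured covariance in the spectral
norm. This leaves open how much data a given prior requires, and whether
the model can be certified while the covariances are still out of reach. We
answer both questions up to logarithmic factors. The contributions are:
\begin{itemize}
\item \emph{Instruments learned from short records.} The current model
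generates the instrument, as in classical iterated IV
methods~\cite{Young,Soderstrom}. We add one linear matrix inequality (LMI),
built from products of the prior's generators. Under the regularity
conditions of Assumption~\ref{ass:reg}, it makes the iteration converge
without an accurate initial model (Proposition~\ref{prop:est}).
\item \emph{Certification without a covariance bound.} A recursion on
randomly weighted residuals returns a spectral-norm radius that is valid
for all independent symmetric noises. Under Assumption~\ref{ass:reg} the
radius is $\sqrt{s/T}$ up to logarithms, where $s$ is an explicit function
of the prior (Theorem~\ref{thm:main}).
\item \emph{Optimality.} Near every regular model of every linear prior,
the rate $\sqrt{s/T}$ is unimprovable even with exact states
(Theorem~\ref{thm:lower}). For compact convex priors of regular models, we
determine the minimax Frobenius risk up to constants
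(Theorem~\ref{thm:convex}).
\item \emph{Certified stabilization.} With restarts, open-loop stability
can be dropped. A well-conditioned network with known graph, bounded degree
and a fixed achievable robustness margin is certifiably stabilized from
polylogarithmically many samples (Corollary~\ref{cor:control}).
\end{itemize}

\textit{Notation:} $\|\cdot\|_2$ is the Euclidean or spectral norm, and
$\|\cdot\|_F$ is the Frobenius norm, with inner product
$\langle\cdot,\cdot\rangle$. We put $d:=n+m$ and split $X\in\R^{n\times d}$
as $[X_A\ X_B]$. For a linear operator $\cE$ on a space of matrices,
$\|\cE\|$ is the norm induced by $\|\cdot\|_F$, and $\cE^\dagger$ is the
pseudoinverse. $\col$ stacks vertically. The constants $c,C,C_0,C_1$ are
positive and depend only on the number $\kappa$ below; $c$ and $C$ may
change between occurrences.

\section{Problem Formulation and Standing Assumptions}
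\subsection{System Model and Assumptions}
We observe $\phi_k:=\col(y_k,u_k)$, $0\le k<T$, where
\begin{equation}
x_{k+1}=A^\star x_k+B^\star u_k+\omega_k,\qquad y_k=x_k+\upsilon_k,
\label{eq:sys}
\end{equation}
$x_k\in\R^n$ and $u_k\in\R^m$. Let $\ts:=[A^\star\ B^\star]$. The residual
of a model $\theta$ is $r_k(\theta):=y_{k+1}-\theta\phi_k$, so that
\begin{equation}
r_k(\ts)=\tilde w_k:=\omega_k+\upsilon_{k+1}-A^\star\upsilon_k .
\label{eq:eff}
\end{equation}
Validity of the certificate uses only the next two assumptions.

\begin{assumption}\label{ass:noise}
The vectors $\omega_k,\upsilon_k$, $k\ge0$, are mutually independent, and
each has a law symmetric about zero. They are independent of $(x_0,e)$,
where $e$ is an exogenous signal. The input $u_k$ is a function of $e$ and
$y_0,\ldots,y_{k-1}$.
\end{assumption}

\begin{assumption}\label{ass:prior}
$\ts\in\cA:=\theta_0+\cS$, where $\cS\subseteq\R^{n\times d}$ is a known
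subspace of dimension $q\ge1$ and $\theta_0\perp\cS$ is known.
\end{assumption}

For a matrix zonotope, $\cS$ is the span of the generators. Let $\Pi$ be
the orthogonal projector onto $\cS$, and let $G_1,\ldots,G_q$ be an
orthonormal basis of $\cS$. The \emph{effective degree} of the prior is
\begin{equation}
s:=\max\Big\{\Big\|\sum_iG_iG_i^\top\Big\|_2,\
\Big\|\sum_iG_i^\top G_i\Big\|_2\Big\}.
\label{eq:s}
\end{equation}
This is the matrix variance~\cite{Tropp} of a standard Gaussian element of
$\cS$. It does not depend on the basis, and $q/n\le s\le\min\{q,d\}$.

Fix $\kappa\ge2$. A model $\theta=[A\ B]$ is \emph{$\kappa$-regular} if
$\|\theta\|_2\le\kappa$ and
\begin{align}
&\|A^j\|_2\le\kappa(1-1/\kappa)^j,&&j\ge0,\label{eq:stable}\\
&\|X_A\theta\|_F^2+\|X_B\|_F^2\ge\kappa^{-2}\|X\|_F^2,&&X\in\cS.
\label{eq:relevant}
\end{align}
The size of the certificate is analyzed under the following conditions.

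\begin{assumption}\label{ass:reg}
$\ts$ is $\kappa$-regular. The variables $x_0\sim\mathcal N(0,\Sigma_0)$,
$u_k\sim\mathcal N(0,I)$, $\omega_k\sim\mathcal N(0,W)$ and
$\upsilon_k\sim\mathcal N(0,V)$ are independent. The covariances are
unknown and unstructured, with $\Sigma_0,W,V\preceq\kappa I$ and
$W\succeq\kappa^{-1}I$.
\end{assumption}

\begin{remark}
Condition \eqref{eq:relevant} holds for every prior if
$\theta\theta^\top\succeq\kappa^{-2}I$, which allows a singular $A$. It
cannot simply be dropped. For $A=ae_1e_2^\top\in\R^{2\times2}$, $B=0$ and
diagonal $W,V$, the stationary output law depends only on $aW_{22}$,
$W_{22}+V_{22}$ and $a^2W_{22}+W_{11}+V_{11}$, so $a$ is not identifiable.
\end{remark}

\subsection{Model-Generated Instruments}
A model $\vt\in\cA$ predicts the regressor $\phi_k$ by
\begin{equation}
z_k(\vt):=\col(\vt\phi_{k-1},u_k).
\end{equation}
Every such prediction is a valid instrument. The one generated by $\ts$ is
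also positively correlated with $\phi_k$, whatever $V$ is. Put
\[
\Gamma:=64\kappa^8,\qquad \mu:=1/(2\kappa^3),
\]
$S_k(\vt):=\E[\phi_kz_k(\vt)^\top]$ and $R_k:=\E[\phi_k\phi_{k-1}^\top]$.

\begin{lemma}\label{lem:moments}
Under Assumptions~\ref{ass:noise}--\ref{ass:reg}, the stacked vector
$(\phi_k)_k$ is centered Gaussian with covariance at most $\Gamma I$. In
particular, $\|R_k\|_2\le\Gamma$. For $k\ge2$, $S_k(\ts)$ is symmetric, and
for $X\in\cS$,
\begin{align}
&\E[r_k(\theta)z_k(\vt)^\top]=(\ts-\theta)S_k(\vt),\label{eq:m1}\\
&S_k(\vt)-S_k(\ts)=[\,R_k(\vt-\ts)^\top\ \ 0\,],\label{eq:m2}\\
&2\mu\|X\|_F^2\le\langle XS_k(\ts),X\rangle\le\Gamma\|X\|_F^2 .
\label{eq:m3}
\end{align}
The same holds for the stationary solution of \eqref{eq:sys}.
\end{lemma}

\begin{proof}
The linear map from the whitened variables of Assumption~\ref{ass:reg} to
$(\phi_k)_k$ has norm at most
\begin{equation}
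3\kappa\sum_j\|(A^\star)^j\|_2+\sqrt\kappa+1\le8\kappa^4 .
\label{eq:gain}
\end{equation}
Since $\tilde w_k$ is independent of $(\phi_{k-1},u_k)$, \eqref{eq:m1}
holds. Equation \eqref{eq:m2} follows from the definitions. The vectors
$y_k$ and $\ts\phi_{k-1}$ both equal $A^\star x_{k-1}+B^\star u_{k-1}$, up
to the independent terms $\omega_{k-1}+\upsilon_k$ and
$A^\star\upsilon_{k-1}$, respectively. Hence
\[
S_k(\ts)=\diag\big(A^\star\mathrm{Cov}(x_{k-1})A^{\star\top}
+B^\star B^{\star\top},\,I_m\big).
\]
As $\mathrm{Cov}(x_{k-1})\succeq W$, the first block lies between
$\kappa^{-1}\ts\theta^{\star\top}$ and $\mathrm{Cov}(y_k)$. Now
\eqref{eq:relevant} gives \eqref{eq:m3}.
\end{proof}

\section{Instrument Refinement and Uncertainty Certification}
\subsection{Batches and Moment Operators}
Fix $\delta\in(0,1)$ and define
\begin{align*}
\ell&:=\lceil\log_2(4dT/\delta)\rceil,&J&:=\lceil\Gamma\ell/\mu\rceil,\\
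n_b&:=J(J+1)+\ell^2+1,&N&:=\lfloor T/(4n_b)\rfloor .
\end{align*}
If $N=0$, we return $\theta_0$ and an infinite radius. Otherwise, cut the
record into $n_b$ consecutive windows of length $4N$. The window starting
at time $t$ supplies the \emph{batch}
\[
\cB=\{t+2N,\,t+2N+2,\ldots,t+4N-2\},
\]
whose data are $(\phi_{k-1},\phi_k,y_{k+1})_{k\in\cB}$. Batches are used
once each, in chronological order. Rate statements assume
\begin{equation}
T\ge C_0\,\ell^8(1+s),
\label{eq:T}
\end{equation}
with $C_0$ sufficiently large. Since $n_b\le C\ell^2$, this gives
$N\ge cC_0\ell^6(1+s)$. The basic error level is
\begin{equation}
\tau:=\ell\sqrt{s/N}\le C\ell^2\sqrt{s/T},
\end{equation}
and $\ell^2(\tau+N^{-1/2})\le C/\sqrt{C_0}$. The unused first part of each
window makes the batches nearly independent.

\begin{lemma}\label{lem:indep}
Under Assumptions~\ref{ass:noise}--\ref{ass:reg} and \eqref{eq:T}, the law
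of the batch data is within total variation distance $\delta/4$ of the law
of $n_b$ independent stationary batches.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the stationary state covariance, so that
$\kappa^{-1}I\preceq\Sigma\preceq\Gamma I$, and let $L:=(A^\star)^{2N-1}$.
Given $x_t$ and the earlier windows,
$x_{t+2N-1}\sim\mathcal N(Lx_t,\Sigma-L\Sigma L^\top)$. By
\eqref{eq:stable}, its Kullback--Leibler (KL) divergence from
$\mathcal N(0,\Sigma)$ is at most $Ce^{-N/\kappa}(\|x_t\|_2^2+n)$. The
batch is a function of this state and of fresh inputs and noises, and
$\E\|x_t\|_2^2\le\Gamma n$. By the chain rule and convexity, the total
divergence is at most $CTne^{-N/\kappa}$. Pinsker's inequality and
$N\ge cC_0\ell$ finish the proof.
\end{proof}

For a batch, define a matrix $F\in\cS$ and two linear operators $\cR$,
$\cH$ on $\cS$ by
\begin{align*}
F(\theta,\vt)&:=\tfrac1N\textstyle\sum_{k\in\cB}
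\Pi\big(r_k(\theta)z_k(\vt)^\top\big),\\
\cR(\vt)X&:=\tfrac1N\textstyle\sum_{k\in\cB}
\Pi\big(X\phi_kz_k(\vt)^\top\big),\\
\cH(\theta)Y&:=\tfrac1N\textstyle\sum_{k\in\cB}
\Pi\big(r_k(\theta)\col(Y\phi_{k-1},0)^\top\big).
\end{align*}
The equation $F=0$ is the IV equation restricted to the prior. The
operators are its sensitivities to the model and to the instrument. Indeed,
for arguments in $\cA$,
\begin{multline}
F(\theta,\vt)-F(\theta',\vt')\\
=-\cR(\vt')(\theta-\theta')+\cH(\theta)(\vt-\vt').
\label{eq:identity}
\end{multline}
A superscript $\lambda$ means that the $k$th summand is multiplied by a
weight $\lambda_k$, and $\bar\lambda$ denotes the mean weight. For a
stationary batch, let $\bar\cR(\vt):=\E\cR(\vt)$, so that
$\bar\cR(\vt)X=\Pi(XS_k(\vt))$. By Lemma~\ref{lem:moments}, $\bar\cR(\ts)$
is symmetric with spectrum in $[2\mu,\Gamma]$, and
\begin{equation}
\|\bar\cR(\vt)-\bar\cR(\ts)\|\le\Gamma\|\vt-\ts\|_2 .
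\label{eq:lip}
\end{equation}
Every operator $\cR$ with $\|\cR-\bar\cR(\ts)\|\le\mu$ therefore satisfies
\begin{equation}
\|\Id-\cR/\Gamma\|\le1-\mu/\Gamma,\qquad\|\cR^{-1}\|\le1/\mu .
\label{eq:contract}
\end{equation}

These three objects concentrate once $N$ exceeds $s$ by logarithmic
factors, even if $N\ll n$. We use the matrix series bound
\cite[Thm.~1.5]{Tropp}. For fixed $d_1\times d_2$ matrices $M_i$ and
independent standard normal or Rademacher variables $g_i$,
\begin{equation}
\Prob\Big[\Big\|\sum_ig_iM_i\Big\|_2\ge t\Big]\le(d_1+d_2)e^{-t^2/(2v)},
\label{eq:series}
\end{equation}
where $\sqrt v$ is the larger of the spectral norms of the horizontal and
vertical concatenations of the $M_i$. By integration, the $L^p$ norm of the
series is at most $C\sqrt{pv}$ for $p\ge\max\{1,\log(d_1+d_2)\}$. Iterating
this bound for Gaussian chaos is a known method~\cite{HP,Bandeira}.

\begin{lemma}\label{lem:conc}
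Let Assumptions~\ref{ass:noise}--\ref{ass:reg} hold, and consider a
stationary batch with $N\ge s$. Fix $\theta,\vt\in\cA$ within spectral
distance $1$ of $\ts$, weights $|\lambda_k|\le1$, and an operator $\cE$ on
$\cS$. With probability at least $1-e^{-\ell}$,
\begin{align}
&\|\cR^\lambda(\vt)-\bar\lambda\bar\cR(\vt)\|\le C_1\tau,\label{eq:c1}\\
&\|\cH(\theta)\|\le\Gamma\|\theta-\ts\|_2+C_1\tau,\label{eq:c2}\\
&\big\|\cE\big[F^\lambda(\theta,\vt)-\bar\lambda\bar\cR(\vt)(\ts-\theta)
\big]\big\|_2\le C_1\tau\|\cE\|.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a chaos bound.} Let
$M[a,b]=\sum_{\alpha,\beta}a_\alpha b_\beta M_{\alpha\beta}$ be a
matrix-valued bilinear map, with all dimensions at most $d^2$. Suppose that
the four matrices
\begin{equation}
\begin{gathered}
\textstyle\sum_{\alpha,\beta}M_{\alpha\beta}M_{\alpha\beta}^\top,\qquad
\sum_{\alpha,\beta}M_{\alpha\beta}^\top M_{\alpha\beta},\\
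[M_{\alpha\beta}]_{\alpha,\beta},\qquad[M_{\alpha\beta}]_{\beta,\alpha}
\end{gathered}
\label{eq:flat}
\end{equation}
have spectral norm at most $s$. The last two are block matrices, with block
rows indexed by $\alpha$ and by $\beta$, respectively. Let
$w=(a_k,b_k)_{k\in\cB}$ be centered Gaussian with covariance at most $CI$,
and put $Q(w,w'):=\sum_k\lambda_kM[a_k,b_k']$. We claim that, with
probability at least $1-e^{-\ell}/3$,
\begin{equation}
\|Q(w,w)-\E Q(w,w)\|_2\le C\ell(\sqrt{Ns}+s)\le CN\tau .
\label{eq:chaos}
\end{equation}

Let $w'$ be an independent copy of $w$. Then $w_\pm:=(w\pm w')/\sqrt2$ are
also independent copies, and
\[
Q(w,w)-Q(w',w')=Q(w_+,w_-)+Q(w_-,w_+).
\]
By Jensen's inequality, the $L^p$ norm of the left side of \eqref{eq:chaos}
is at most twice that of $\|Q(w,w')\|_2$. Adding independent centered
Gaussian vectors to $(a_k)$ and $(b_k')$ can only increase this norm. Up to
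a factor $C$, we may thus take all their entries to be independent standard
normals.

Apply the $L^p$ form of \eqref{eq:series} in the variables $a_{k\alpha}$,
conditionally on $b'$. The two concatenations that appear are Gaussian
series in $b'_{k\beta}$, and we apply the bound to each again. This leaves
four deterministic matrices. The two in which both concatenations have the
same direction have norm at most $\sqrt{Ns}$. The other two are block
diagonal in $k$, with blocks $\lambda_k[M_{\alpha\beta}]_{\alpha,\beta}$ or
$\lambda_k[M_{\alpha\beta}]_{\beta,\alpha}$, so they have norm at most $s$.
All dimensions have logarithm at most $C\ell$. For $p=C\ell$ the $L^p$ norm
is therefore at most $Cp(\sqrt{Ns}+s)$, and Markov's inequality proves
\eqref{eq:chaos}.

\emph{Step 2: two bilinear maps.} Call a family $(U_i)_{i\le q}$ admissible
if $\sum_iU_iU_i^\top\preceq sI$, $\sum_iU_i^\top U_i\preceq sI$, and
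$\|\sum_ix_iU_i\|_F\le\|x\|_2$ for all $x$. The families $(G_i)$,
$(G_i^\top)$ and $(G_{i,A})$ are admissible. So is $(\cE G_i)$ when
$\|\cE\|\le1$. Indeed, $\sum_i\|(\cE G_i)x\|_2^2$ is the squared
Hilbert--Schmidt norm of $X\mapsto(\cE X)x$ on $\cS$, which is at most that
of $X\mapsto Xx$. The same argument applies to the transposes.

Let $U$ and $U'$ be admissible. First take
$M[a,b]=[a^\top U_iU_j'b]_{i,j}$. The quadratic form of the first matrix in
\eqref{eq:flat} is
\[
\textstyle\sum_j\big\|(\sum_ix_iU_i)U_j'\big\|_F^2\le s\|x\|_2^2,
\]
and the second matrix is treated in the same way. On vector families
$(a_i)$, $(b_i)$ of unit total norm, the bilinear forms of the two block
matrices are
\[
\textstyle\big(\sum_iU_i^\top a_i\big)^{\!\top}\sum_jU_j'b_j
\quad\text{and}\quad\sum_{i,j}(U_i^\top a_j)^\top U_j'b_i .
\]
Both are at most $s$ by Cauchy--Schwarz.

Next take $M[a,b]=\sum_i(a^\top G_ib)U_i$. By orthonormality, the matrices
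in \eqref{eq:flat} are $\sum_iU_iU_i^\top$, $\sum_iU_i^\top U_i$,
$\sum_iG_i\otimes U_i$ and $\sum_iG_i^\top\otimes U_i$. The third is the
block row $(G_i\otimes I)_i$ times the block column $(I\otimes U_i)_i$, so
its norm is at most $s$. The fourth is analogous.

\emph{Step 3: application.} In the basis $(G_i)$, the summands of $N\cR$
and $N\cH$ have entries $z_k^\top G_i^\top G_j\phi_k$ and
$r_k^\top G_{i,A}G_j\phi_{k-1}$, so they are of the first type. The
summands of $N\cE F$ are $\sum_i(r_k^\top G_iz_k)\cE G_i$, which is of the
second type after scaling $\cE$. By Lemma~\ref{lem:moments}, the stacked
vectors $r_k(\theta)$, $z_k(\vt)$, $\phi_k$ and $\phi_{k-1}$ have
covariance at most $CI$. The means follow from \eqref{eq:m1} and
\eqref{eq:m2}. In particular,
\[
\E\cH(\theta)Y=\Pi\,[\,(\ts-\theta)R_kY^\top\ \ 0\,]
\]
has Frobenius norm at most $\Gamma\|\theta-\ts\|_2\|Y\|_F$. Three
applications of \eqref{eq:chaos} complete the proof.
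\end{proof}

\subsection{Iterative Instrument Refinement}
By \eqref{eq:lip}, a good instrument is available once the model is known
in the spectral norm, which is the quantity we seek. Identity
\eqref{eq:identity} offers a way out. At a candidate $\theta$ with small
$\|\cH(\theta)\|$, a wrong instrument has little effect on $F$. This
condition can be imposed from data, and it is an LMI of size $2q$ because
$\cH$ is affine in $\theta$. Algorithm~\ref{alg:est} enforces it before
every update.

\begin{algorithm}[t]
\caption{Instrument and Model Refinement}\label{alg:est}
\textbf{Initialize:} $\vt_0:=\theta_0$.

\textbf{For} rounds $i=0,\ldots,J$: set $\theta_{i,0}:=\theta_0$, and for
$j=0,\ldots,J-1$ take a new batch and do the following.

1) \emph{Project.} Let $\theta'_{i,j}$ be the Frobenius projection of
$\theta_{i,j}$ onto $\{\theta\in\cA:\|\cH(\theta)\|\le\mu/4\}$. If this set
is empty, let $\theta'_{i,j}:=\theta_{i,j}$.

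2) \emph{Update.} Set
$\theta_{i,j+1}:=\theta'_{i,j}+F(\theta'_{i,j},\vt_i)/\Gamma$.

End the round with $\vt_{i+1}:=\theta_{i,J}$.

\textbf{Output:} the estimate $\hat\theta:=\vt_{J+1}$ and the instrument
model $\vt_J$.
\end{algorithm}

An operator that contracts the Frobenius norm may expand the spectral norm,
so the two norms need separate arguments. We compare the algorithm with a
reference sequence started at $\ts$. The reference stays close to $\ts$ in
the spectral norm, and the algorithm approaches the reference geometrically
in the Frobenius norm.

\begin{proposition}\label{prop:est}
Let Assumptions~\ref{ass:noise}--\ref{ass:reg} and \eqref{eq:T} hold, and
let the batches be independent and stationary. Let $\mathfrak E$ be a list
of at most $\ell^2+1$ operators on $\cS$ that depend only on the batches
outside round $J$ and on independent randomness. With probability at least
$1-\delta/4$, we have $\|\vt_J-\ts\|_2\le C\tau$ and
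\begin{equation}
\|\cE(\hat\theta-\ts)\|_2\le C\tau\|\cE\|,\qquad\cE\in\mathfrak E .
\label{eq:est}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the reference sequence.} Using the same batches as the
algorithm, define $\vt_0^\circ:=\ts$, $\theta^\circ_{i,0}:=\ts$,
\[
\theta^\circ_{i,j+1}:=\theta^\circ_{i,j}
+F(\theta^\circ_{i,j},\vt^\circ_i)/\Gamma,\qquad
\vt^\circ_{i+1}:=\theta^\circ_{i,J}.
\]
Put $\cQ_i:=\Id-\bar\cR(\vt_i^\circ)/\Gamma$ and
\[
\zeta_{i,j}:=F(\theta^\circ_{i,j},\vt^\circ_i)
-\bar\cR(\vt_i^\circ)(\ts-\theta^\circ_{i,j}).
\]
Then
\begin{equation}
\theta^\circ_{i,j}-\ts=\frac1\Gamma\sum_{a<j}\cQ_i^{\,j-1-a}\zeta_{i,a}.
\label{eq:ref}
\end{equation}
The objects $\theta^\circ_{i,j}$, $\vt_i^\circ$ and $\cQ_i$ are independent
of batch $(i,j)$. For $i=J$ this holds jointly with $\mathfrak E$. Whenever
$\theta^\circ_{i,j}$ and $\vt^\circ_i$ are within distance $1$ of $\ts$,
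apply Lemma~\ref{lem:conc} conditionally, with unit weights and each of the
operators $\cQ_i^a$, $0\le a<J$. For $i=J$, apply it also with
$\cE\cQ_J^{J-1-j}$, $\cE\in\mathfrak E$. There are at most $C\ell^4\le T$
applications, and $e^{-\ell}\le\delta/(4T)$. We work on the event, of
probability at least $1-\delta/4$, that none of them fails.

Let $r:=C_1\tau/\mu$. For large $C_0$,
\begin{equation}
\Gamma r+C_1\tau\le\mu/4,
\label{eq:small}
\end{equation}
and in particular $r\le1$. We show by induction in chronological order that
every reference iterate is within spectral distance $r$ of $\ts$. If this
holds for the earlier iterates, then \eqref{eq:lip} and \eqref{eq:contract}
give $\|\cQ_i\|\le1-\mu/\Gamma$. By \eqref{eq:c3} and \eqref{eq:ref},
\[
\|\theta^\circ_{i,j}-\ts\|_2\le\frac{C_1\tau}{\Gamma}
\sum_{a\ge0}(1-\mu/\Gamma)^a=r .
\]
The same computation gives
\begin{equation}
\|\cE(\vt^\circ_{J+1}-\ts)\|_2\le r\|\cE\|,\qquad\cE\in\mathfrak E .
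\label{eq:refE}
\end{equation}

\emph{Step 2: contraction toward the reference.} By \eqref{eq:c2} and
\eqref{eq:small}, $\theta^\circ_{i,j}$ lies in the closed convex set onto
which $\theta_{i,j}$ is projected. Hence $\|\cH(\theta'_{i,j})\|\le\mu/4$,
and the projection does not increase the distance to $\theta^\circ_{i,j}$.
By \eqref{eq:lip}, \eqref{eq:c1} and \eqref{eq:small}, the operator
$\cR(\vt_i^\circ)$ satisfies \eqref{eq:contract}. Let
$X_{i,j}:=\theta_{i,j}-\theta^\circ_{i,j}$. Identity \eqref{eq:identity}
gives
\begin{align*}
X_{i,j+1}={}&\big(\Id-\cR(\vt_i^\circ)/\Gamma\big)
(\theta'_{i,j}-\theta^\circ_{i,j})\\
&+\cH(\theta'_{i,j})(\vt_i-\vt_i^\circ)/\Gamma .
\end{align*}
With $D_i:=\|\vt_i-\vt_i^\circ\|_F$, it follows that
\[
\|X_{i,j+1}\|_F\le(1-\mu/\Gamma)\|X_{i,j}\|_F+\frac{\mu}{4\Gamma}D_i .
\]
Here $\|X_{i,0}\|_F=D_0=\|\Pi\ts\|_F\le\kappa\sqrt n$. After $J$ steps we
obtain $D_{i+1}\le e^{-\ell}D_0+D_i/4$. For $i\in\{J,J+1\}$, this yields
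\[
D_i\le3e^{-\ell}\kappa\sqrt n\le3\kappa/\sqrt{nT}\le3\kappa\tau,
\]
where the last step uses $s\ge1/n$. The claims follow from
$\|\cdot\|_2\le\|\cdot\|_F$, Step~1 and \eqref{eq:refE}.
\end{proof}

Concentration was needed only at the reference points. At the actual
iterates, which depend on the current batch through the projection, the LMI
supplies the required bound deterministically.

\subsection{A Certificate without Covariance Bounds}
We now bound $\Delta:=\ts-\hat\theta$ from data, without
Assumption~\ref{ass:reg}. As in the wild bootstrap~\cite{Wu}, a randomly
weighted sum of the true residuals indicates the size of their unweighted
sum. The true residuals depend on $\Delta$, so the circularity
of~\cite{PartI} reappears. However, it now enters through a known operator
$\cD$ applied to $\Delta$. We certify $\cD\Delta$ in the same way on a new
batch, and continue until the accumulated operator is negligible.
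Algorithm~\ref{alg:cert} implements this with $\Lambda:=28\ell^{3/2}$.

\begin{algorithm}[t]
\caption{Recursive Radius Certificate}\label{alg:cert}
\textbf{Initialize:} on a new batch, set $\cP:=\cR(\vt_J)^\dagger$.

\textbf{Repeat} the following chain $\ell$ times.

1) \emph{Resample.} Set $\cE_0:=\Id$. For $i=1,\ldots,\ell$, take a new
batch $\cB$ and new independent standard normals $g_0$ and
$(g_k)_{k\in\cB}$. With $\lambda_k:=g_0+g_k$, set
\begin{gather*}
b_i:=\cP F^\lambda(\hat\theta,\vt_J),\qquad
\cD_i:=g_0\Id-\cP\cR^\lambda(\vt_J),\\
\cE_i:=\Lambda\,\cE_{i-1}\cD_i .
\end{gather*}

2) \emph{Close.} If $\sqrt n\|\cE_\ell\|\le1/2$, the chain returns
$2\Lambda\sum_{i=1}^\ell\|\cE_{i-1}b_i\|_2$. Otherwise it returns $\infty$.

\textbf{Output:} the largest returned value $\rho$.
\end{algorithm}

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:noise} and~\ref{ass:prior}, at every step of
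Algorithm~\ref{alg:cert} and conditionally on all earlier batches and
weights,
\begin{equation}
\|\cE_{i-1}\Delta\|_2\le\Lambda\|\cE_{i-1}(b_i+\cD_i\Delta)\|_2
\label{eq:step}
\end{equation}
with probability at least $1-1/(2\ell)$.
\end{lemma}

\begin{proof}
Under the conditioning, $t:=\|\cE_{i-1}\Delta\|_2$ is fixed, and we may
assume $t>0$. Let $\xi_k:=N^{-1}\cP\Pi(\tilde w_kz_k(\vt_J)^\top)$ for
$k\in\cB$, and $\xi_0:=\Delta+\sum_{k\in\cB}\xi_k$. Since
$r_k(\hat\theta)-\Delta\phi_k=\tilde w_k$,
\[
b_i+\cD_i\Delta=g_0\xi_0+\sum_{k\in\cB}g_k\xi_k .
\]
Let $X_k$ be the symmetric dilation
$\left[\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right]$ of
$Y=\cE_{i-1}\xi_k$. The largest eigenvalue of a dilation equals $\|Y\|_2$.
Put $v:=\|X_0^2+\sum_{k\in\cB}X_k^2\|_2$. We first show that $v$ is
unlikely to be small.

Let $\cG_k$ be generated by $x_0$, $e$, the noises with index below $k$,
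and the weights of earlier batches. For $k\in\cB$, the objects $z_k(\vt_J)$,
$\cP$ and $\cE_{i-1}$ are $\cG_k$-measurable. By \eqref{eq:eff},
$\tilde w_k$ is symmetric, independent of $\cG_k$ and
$\cG_{k+2}$-measurable. For $\beta>0$, therefore,
\[
\E[e^{\beta X_k-\beta^2X_k^2/2}|\cG_k]
=\E[\cosh(\beta X_k)e^{-\beta^2X_k^2/2}|\cG_k]\preceq I .
\]
The indices in $\cB$ are two apart, so repeated use of the Golden--Thompson
inequality gives, as in~\cite{Howard},
\begin{equation}
\E\tr\exp\sum_{k\in\cB}\big(\beta X_k-\tfrac12\beta^2X_k^2\big)\le n+d .
\label{eq:GT}
\end{equation}
Suppose that $v\le t^2/(16\ell)$. Then $\|X_0\|_2\le t/2$, so
$\sum_{k\in\cB}X_k$ has an eigenvalue of at least $t/2$. For
$\beta=8\ell/t$, the exponent in \eqref{eq:GT} then has an eigenvalue of at
least $4\ell-2\ell=2\ell$. By Markov's inequality,
\[
\Prob[v\le t^2/(16\ell)]\le(n+d)e^{-2\ell}\le1/(4\ell).
\]

Now condition also on the batch, and suppose that $v>t^2/(16\ell)$. Let $x$
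be a top unit eigenvector of $X_0^2+\sum_kX_k^2$. The Gaussian vector
$h:=(g_0X_0+\sum_kg_kX_k)x$ has $\E\|h\|_2^2=v$, so
$\E e^{-a\|h\|_2^2}\le(1+2av)^{-1/2}$ for $a>0$. Taking
$a=1/(2\alpha^2v)$ gives $\Prob[\|h\|_2\le\alpha\sqrt v]\le\sqrt e\,\alpha$.
For $\alpha=1/(7\ell)$, this is below $1/(4\ell)$. Outside the two
exceptional events,
\[
\|\cE_{i-1}(b_i+\cD_i\Delta)\|_2\ge\|h\|_2>\frac{\sqrt v}{7\ell}
>\frac t\Lambda .\qedhere
\]
\end{proof}

The main result combines the two algorithms.

\begin{theorem}\label{thm:main}
Fix $\kappa\ge2$ and $\delta\in(0,1)$, and let $(\hat\theta,\rho)$ be the
output of Algorithms~\ref{alg:est} and~\ref{alg:cert}.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{ass:noise} and~\ref{ass:prior}, for every
$T$,
\[
\Prob\big[\|\hat\theta-\ts\|_2\le\rho\big]\ge1-\delta .
\]
\item[(ii)] If Assumption~\ref{ass:reg} also holds and
$T\ge C_0\ell^8(1+s)$, then with probability at least $1-\delta$,
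\[
\|\hat\theta-\ts\|_2\le C\ell^2\sqrt{s/T},\qquad
\rho\le C\ell^4\sqrt{s/T}.
\]
\end{enumerate}
The constants depend only on $\kappa$, and not on $n$, $m$ or the prior.
\end{theorem}

\begin{proof}
\emph{Part (i).} Given everything that precedes a chain, \eqref{eq:step}
holds at all its steps with probability at least $1/2$. In that case,
\[
\|\cE_{i-1}\Delta\|_2\le\Lambda\|\cE_{i-1}b_i\|_2+\|\cE_i\Delta\|_2 .
\]
Summing over $i$ and using $\|\Delta\|_F\le\sqrt n\|\Delta\|_2$ gives
\[
\|\Delta\|_2\le\Lambda\sum_{i=1}^\ell\|\cE_{i-1}b_i\|_2
+\sqrt n\,\|\cE_\ell\|\,\|\Delta\|_2 .
\]
The chain therefore returns at least $\|\Delta\|_2$. All $\ell$ chains fail
with probability at most $2^{-\ell}\le\delta$.

\emph{Part (ii).} By Lemma~\ref{lem:indep}, we may take the batches
independent and stationary at a cost of $\delta/4$. Write
$\bar\cR:=\bar\cR(\vt_J)$. The operators $\cP$, $\cD_i$ and $\cE_i$ involve
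$\vt_J$ but not $\hat\theta$, so they do not depend on the batches of round
$J$. Apply Proposition~\ref{prop:est} to the identity and to the $\ell^2$
operators $\cE_{i-1}\cP\bar\cR$ of all chains. Outside probability
$\delta/4$, both $\hat\theta$ and $\vt_J$ are within $C\tau\le1$ of $\ts$,
which proves the first bound. Moreover,
\begin{equation}
\|\cE_{i-1}\cP\bar\cR\Delta\|_2\le C\tau\|\cE_{i-1}\cP\bar\cR\|.
\label{eq:bias}
\end{equation}

Let $\bar g$ be the mean of $(g_k)_{k\in\cB}$. Outside probability
$2Te^{-2\ell}\le\delta/4$, all the numbers $|g_0|$, $|g_k|$ and
$\sqrt N|\bar g|$ are at most $2\sqrt\ell$. Apply Lemma~\ref{lem:conc}
conditionally to the batch defining $\cP$, with unit weights. Apply it also
to each later batch, with weights $\lambda_k/(4\sqrt\ell)$ and operator
$\cE_{i-1}\cP$. These applications cost at most $\delta/4$ in total.

By \eqref{eq:lip}, \eqref{eq:contract} and \eqref{eq:c1}, $\cP$ is a true
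inverse, $\|\cP\|\le1/\mu$, and $\|\Id-\cP\bar\cR\|\le C\tau$. Since
$\bar\lambda=g_0+\bar g$,
\[
\cD_i=g_0(\Id-\cP\bar\cR)-\bar g\,\cP\bar\cR
-\cP(\cR^\lambda-\bar\lambda\bar\cR).
\]
Thus $\Lambda\|\cD_i\|\le C\ell^2(\tau+N^{-1/2})\le1/2$ for large $C_0$.
Hence $\|\cE_i\|\le2^{-i}$, and every chain returns a finite value because
$\sqrt n\,2^{-\ell}\le1/2$. Finally,
\[
b_i=\bar\lambda\,\cP\bar\cR\Delta
+\cP\big(F^\lambda-\bar\lambda\bar\cR\Delta\big).
\]
Using \eqref{eq:bias} for the first term and \eqref{eq:c3} for the second
gives $\|\cE_{i-1}b_i\|_2\le C2^{-i}\sqrt\ell\,\tau$. Therefore
$\rho\le C\ell^2\tau\le C\ell^4\sqrt{s/T}$.
\end{proof}

\begin{remark}
The procedure solves $J(J+1)\le C\ell^2$ convex quadratic programs, each
with $q$ variables and one LMI of size $2q$. The rest is linear algebra.
Part~(i) is unaffected by solver error and by a wrong choice of $\kappa$.
One may therefore run $\kappa=2^j$ with confidence parameter $\delta2^{-j}$,
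for each of the at most $\log_2T$ values $j\ge1$ that give $N\ge1$, and keep
the smallest ball. By a union bound, both conclusions then hold without
knowledge of $\kappa$, with larger constants and with $\ell^4$ in both
bounds of~(ii), at confidence $1-2\delta$ in~(ii).
\end{remark}

\section{Optimality and Consequences for Control}
\subsection{Lower Bound for Every Linear Prior}
The next result grants the estimator exact states, known noise and adaptive
inputs. Its proof uses Assouad's method~\cite{Tsybakov}.

\begin{theorem}\label{thm:lower}
Let $\bar\theta\in\cA$ be $\kappa$-regular, and suppose that
\[
r_T:=\sqrt{s\log(200d)/T}\le1/(2\kappa^2).
\]
Then every model in
$\mathcal U:=\{\theta\in\cA:\|\theta-\bar\theta\|_2\le r_T\}$ is
$2\kappa$-regular. Let $V=0$, $W=I$ and $x_0=0$, and use any causal input
policy with $\E[u_ku_k^\top]\preceq I$ throughout $\mathcal U$. For every
estimator, there is $\ts\in\mathcal U$ such that
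\[
\Prob\big[\|\hat\theta-\ts\|_2\ge c\sqrt{s/T}\big]\ge1/3 .
\]
\end{theorem}

\begin{proof}
Expanding the power gives
\[
\|(\bar A+E)^j\|_2\le\kappa(1-1/\kappa+\kappa\|E\|_2)^j .
\]
This and the triangle inequality prove regularity. Minkowski's inequality
then gives $\E[\phi_k\phi_k^\top]\preceq CI$ on $\mathcal U$. The KL
divergence between the records of $\theta,\theta'\in\mathcal U$ is
therefore
\begin{equation}
\frac12\sum_{k<T-1}\E_\theta\|(\theta-\theta')\phi_k\|_2^2
\le CT\|\theta-\theta'\|_F^2 .
\label{eq:KL}
\end{equation}

Suppose that the second term attains the maximum in \eqref{eq:s}; the other
case follows by transposition. Choose a unit vector $x$ with
$\sum_i\|G_ix\|_2^2=s$. Rotate the basis so that the vectors $G_ix$ are
orthogonal, by diagonalizing their Gram matrix. For
$\sigma\in\{\pm1\}^q$, let $\theta_\sigma:=\bar\theta+h\sum_i\sigma_iG_i$,
where $h=c/\sqrt T$ with $c$ small. Call $\sigma$ good if
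$\theta_\sigma\in\mathcal U$. By \eqref{eq:series}, at least $99\%$ of the
sign vectors are good. For each $i$, at least $98\%$ of the pairs that
differ only in coordinate $i$ thus have two good members. By \eqref{eq:KL}
and Pinsker's inequality, the two laws in such a pair are within total
variation distance $0.1$.

Let $\hat\sigma_i$ be the sign of $(G_ix)^\top(\hat\theta-\bar\theta)x$,
with ties broken arbitrarily, and put
\[
L:=\frac1s\sum_i\|G_ix\|_2^2\,\mathbf 1\{\hat\sigma_i\ne\sigma_i\}\in[0,1].
\]
Orthogonality gives $\|\hat\theta-\theta_\sigma\|_2^2\ge h^2sL$. For
uniform $\sigma$, the pairing gives
$\E[L\,\mathbf 1\{\sigma\text{ good}\}]\ge0.98\cdot0.45>0.44$. Some good
$\sigma$ therefore has $\E_\sigma L>0.44$, and hence
$\Prob_\sigma[L\ge0.1]>1/3$.
\end{proof}

If $\bar\theta$ is in the relative interior of a zonotope with affine hull
$\cA$, then $\mathcal U$ lies in the zonotope for large $T$. For fixed
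$\kappa$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that a small
radius $\varepsilon$ takes $1+s/\varepsilon^2$ samples, up to constant and
logarithmic factors.

\subsection{General Convex Priors}
So far only the affine hull of the prior has been used. For the Frobenius
loss, its full shape can be accounted for without logarithmic factors. Let
$\cM\subseteq\cA$ be compact and convex, with more than one point. In this
subsection, all distances are Frobenius distances. Let $P(\varepsilon)$ be
the largest number of points of $\cM$ that have pairwise distances above
$\varepsilon/2$ and lie in a ball of radius $\varepsilon$ centered in
$\cM$. Shrinking toward the center shows that $P$ is nonincreasing. Define
\[
\varepsilon_T:=\sup\{\varepsilon>0:T\varepsilon^2\le\log P(\varepsilon)\}.
\]
This type of local entropy equation governs the estimation of a point of
$\cM$ observed directly in white Gaussian noise~\cite{Neykov}. We follow
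the testing method of Le Cam and Birg\'e~\cite{Birge}. The new ingredient
is a pairwise test in which the challenging model supplies the instrument.

\begin{theorem}\label{thm:convex}
Let every model in $\cM$ be $\kappa$-regular, and let $T\ge4$. Let
$\mathfrak R_T$ be the minimax value of $\E\|\hat\theta-\ts\|_F^2$ over
$\ts\in\cM$ and all covariances allowed by Assumption~\ref{ass:reg}. Let
$\mathfrak R^0_T$ be its value when $V=0$, $W=I$ and $x_0=0$ are known.
Then
\[
c\,\varepsilon_T^2\le\mathfrak R_T^0\le\mathfrak R_T\le C\varepsilon_T^2 .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take $\varepsilon>\varepsilon_T/2$ with
$T\varepsilon^2\le\log P(\varepsilon)$, and a packing of size
$P=P(\varepsilon)\ge2$. Shrink it toward its center by a small factor $c$.
By \eqref{eq:KL}, which also holds on $\cM$, all pairwise divergences are
at most $0.1\log P$. Fano's inequality, or Pinsker's when $P=2$, shows that
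every test between these models errs with average probability at least
$1/4$. They are $c\varepsilon/2$ apart, which proves the bound.

\emph{Upper bound.} Put $\varepsilon:=2\varepsilon_T$, so that
$\log P(\varepsilon)\le T\varepsilon^2$. Since $P\ge2$ at all scales up to
the diameter,
$\varepsilon_T\ge\min\{\operatorname{diam}\cM,\sqrt{(\log2)/T}\}$. If
$T\varepsilon^2<1$, then $\operatorname{diam}\cM\le\varepsilon_T$ and any
point of $\cM$ will do. Assume now that $T\varepsilon^2\ge1$.

Choose a maximal set of points of $\cM$ with pairwise distances above
$\varepsilon$. For two such net points, let
\[
Z(\theta,\theta'):=\frac1{T-3}\sum_{k=2}^{T-2}
r_k(\theta)^\top(\theta'-\theta)z_k(\theta').
\]
Say that $\theta'$ refutes $\theta$ if
$Z(\theta,\theta')>\mu\|\theta'-\theta\|_F^2$. Let $D(\theta)$ be the
largest distance from $\theta$ to a point that refutes it, or zero if there
is none. The estimator minimizes $D$ over the net.

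Let $\theta^\circ$ be a net point within $\varepsilon$ of $\ts$. For
another net point $\theta$, put $X:=\theta^\circ-\theta$ and $r:=\|X\|_F$.
Let $S$ be the average of the $S_k$. By \eqref{eq:m1},
\begin{align*}
\E Z(\theta,\theta^\circ)={}&\langle XS(\ts),X\rangle
+\langle X(S(\theta^\circ)-S(\ts)),X\rangle\\
&+\langle(\ts-\theta^\circ)S(\theta^\circ),X\rangle,\\
\E Z(\theta^\circ,\theta)={}&-\langle(\ts-\theta^\circ)S(\theta),X\rangle .
\end{align*}
Here $\|X\|_2\le2\kappa$ and $\|S\|_2\le C$ on $\cM$, and
$\|S(\theta^\circ)-S(\ts)\|_F\le\Gamma\varepsilon$ by \eqref{eq:m2}. The
first mean is thus at least $2\mu r^2-C\varepsilon r$, and the second is at
most $C\varepsilon r$. Once $r/\varepsilon$ exceeds a constant, they lie on
opposite sides of the threshold $\mu r^2$, with margin $\mu r^2/2$.

By Lemma~\ref{lem:moments}, each statistic has the form $g^\top Mg$, with
$g$ standard Gaussian, $\|M\|_F\le Cr/\sqrt T$ and $\|M\|_2\le C/T$. The
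Hanson--Wright inequality~\cite{RV} bounds the probability of a deviation
$t$ from the mean by
\[
2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|_2\}\big).
\]
Hence, outside probability $4e^{-cTr^2}$, $\theta^\circ$ refutes $\theta$
and $\theta$ does not refute $\theta^\circ$.

Successive halving covers the part of $\cM$ within $2^{j+1}\varepsilon$ of
$\theta^\circ$ by $P(\varepsilon)^{j+2}$ balls of radius $\varepsilon/2$.
Each ball holds at most one net point. For $i$ above a constant, both
comparisons are therefore correct for all net points with
$r\ge2^i\varepsilon$, outside probability
\[
\sum_{j\ge i}4\exp\big((j+2-c4^j)T\varepsilon^2\big)\le Ce^{-c4^i/2}.
\]
On this event $D(\theta^\circ)<2^i\varepsilon$, while
$D(\theta)\ge2^i\varepsilon$ at all these points. The estimator is then
within $2^i\varepsilon$ of $\theta^\circ$. Summing the tail bound over $i$
proves the claim.
\end{proof}

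\subsection{Certified Stabilization}
For a gain $K$, let $\gamma(\theta,K)$ be the $\mathcal H_\infty$ norm of
\[
\col(I,K)(zI-A-BK)^{-1},
\]
with the value $\infty$ if $A+BK$ is not Schur. As in~\cite{Dean}, we use a
small-gain condition: $K$ is \emph{certified} if
$\gamma(\hat\theta,K)<\infty$ and $\rho\,\gamma(\hat\theta,K)<1$. Finding
such a gain is a standard $\mathcal H_\infty$ state-feedback problem.

To include unstable plants, consider a \emph{restarted} record. It consists
of $\lfloor T/4\rfloor$ independent, identically distributed experiments
over the times $0,\ldots,3$. Each contributes the sample $k=2$, and $N$
experiments form a batch.

\begin{corollary}\label{cor:control}
For a restarted record, Theorem~\ref{thm:main} holds without the stability
condition \eqref{eq:stable}. For either type of record:
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{ass:noise} and~\ref{ass:prior}, with
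probability at least $1-\delta$, the feedback $u_k=Ky_k$ stabilizes
\eqref{eq:sys} for every certified $K$.
\item[(ii)] Let Assumption~\ref{ass:reg} also hold, without
\eqref{eq:stable} in the restarted case. If
$\gamma(\ts,K^\star)\le\gamma$ for some $K^\star$ and $\gamma\ge1$, and
$T\ge C\ell^8(1+s\gamma^2)$, then a certified gain exists with probability
at least $1-2\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
With restarts, the sum in \eqref{eq:gain} runs over $j\le3$ and is at most
$2\kappa^3$, so Lemma~\ref{lem:moments} holds for $k=2$. The batches are
exactly independent, and all samples have the same moments. Stationarity
and \eqref{eq:stable} were used for nothing else. Lemma~\ref{lem:step}
holds with the earlier experiments included in the filtration.

On the event $\|\hat\theta-\ts\|_2\le\rho$, part~(i) is the small-gain
theorem. In part~(ii), Theorem~\ref{thm:main} also gives
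$\rho\gamma\le1/3$. Then
$\gamma(\hat\theta,K^\star)\le\gamma/(1-\rho\gamma)$, so $K^\star$ is
certified.
\end{proof}

\section{Examples}
Table~\ref{tab:s} evaluates \eqref{eq:s} for several priors. In each case
the natural generators have disjoint supports, and normalizing them gives
an orthonormal basis.

\begin{table}[t]
\centering
\caption{Effective degree of some priors. $B$ is known when only $A$ is
mentioned. The subsystems have $n_0$ states, $m_0$ inputs and known
coupling.}
\label{tab:s}
\scriptsize
\begin{tabular}{@{}lcc@{}}
\toprule
Prior & $q$ & $s$\\
\midrule
None & $n(n+m)$ & $n+m$\\
Known pattern, $\le D$ unknowns per row and column & $\le nD$ & $\le D$\\
One unknown row of $A$ & $n$ & $n$\\
Circulant $A$ & $n$ & $1$\\
Toeplitz $A$ & $2n-1$ & $\le2+2\log n$\\
$M$ identical subsystems & $n_0(n_0+m_0)$ & $(n_0+m_0)/M$\\
\bottomrule
\end{tabular}
\end{table}

The number of parameters does not determine the data requirement. A
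circulant matrix and a single unknown row both have $n$ parameters. For
regular plants, the first is certified from polylogarithmically many
samples, while the second needs order $n$ samples up to a logarithm. A
spectral bound obtained through the Frobenius norm would give $\sqrt{q/T}$
in both cases.

Learning the instrument matters even for $s=1$. Let $A^\star$ be one half
of the cyclic shift, let $B^\star=W=I$, and let the unknowns be the $n$
nonzero entries of $A^\star$. In stationarity, $\E[y_ky_{k-1}^\top]$ is a
multiple of the shift. Hence $X_A\E[y_ky_{k-1}^\top]$ has no entry on the
known support for any $X\in\cS$. The population IV equations with the fixed
instrument $y_{k-1}$, projected onto the prior, vanish identically.

For Theorem~\ref{thm:convex}, consider a box of half-width $h$ in the
coordinates $(G_i)$, all of whose members are regular. Its local entropy
$\log P(\varepsilon)$ has order $q$ for $\varepsilon\le h\sqrt q$ and is
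zero for $\varepsilon\ge4h\sqrt q$. The minimax risk therefore has order
$q\min\{h^2,1/T\}$. Data begin to improve on such a box when $T$ reaches
order $h^{-2}$, whatever the state dimension.

\section{Conclusion}
A model can be certified from noisy state measurements without estimating
or bounding the noise covariances. For regular plants under Gaussian noise
and white excitation, the sample complexity is set by the effective degree
of the prior. It matches that of exact state measurements up to logarithmic
factors.

The constants and logarithmic factors are large, and no numerical
performance is claimed. The coverage guarantee allows delayed feedback, but
the radius bound is proved only for open-loop data. The spectral
certificate uses only the affine hull of the prior, while the estimator for
general convex priors searches a net and is not computationally efficient.
Whether its rate can be attained efficiently remains open.

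\end{document}
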